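\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Competition-Proof Coordination Mechanisms with Idle Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a scheduling game with rank-based utilities, a job cares first about finishing ahead of its competitors, and only then about its completion time. Lavie and Tamir showed that such games often have no pure Nash equilibrium (NE), and asked for scheduling policies that are stable and efficient on more than two machines.

We answer this question for any number $m$ of machines. Our policies are deterministic, local and non-preemptive. They use job IDs, the value of $m$ and, on related machines, the speeds, and they may leave a machine idle. Every induced game has a unique NE. It is strong, is reached by $n$ rounds of best responses of the $n$ jobs, and does not depend on who competes with whom. The price of anarchy for the makespan is $O(1)$ on related machines and $O(\log m)$ on unrelated machines. The latter bound is optimal among all deterministic non-preemptive policies that see only a job's ID, its processing time on the machine, and its minimum processing time.

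We also show that for $m\ge3$, deterministic non-preemptive policies need idle time to guarantee a NE. If priority lists are required to have a NE only on almost every instance, then their best price of anarchy, on tie-free instances in which all jobs compete, is exactly $2-\frac1{m-1}$ on identical machines, $\Theta(\log m)$ on related machines with worst-case speeds, and exactly $m$ on unrelated machines.
\end{abstract}

\section{Introduction}

When jobs choose their own machines, the designer of a system cannot dictate the schedule. What the designer controls is the rule by which each machine serves the jobs that come to it. A collection of such local rules is a {\em coordination mechanism}~\cite{CKN09}. A good mechanism induces games that have pure Nash equilibria, and all of these equilibria have a small makespan.

The classical theory assumes that a job cares only about its own completion time. Rosner and Tamir~\cite{RT23} considered jobs whose first concern is to finish before their competitors, and Lavie and Tamir~\cite{LT25} brought these {\em rank-based utilities} to coordination mechanisms. A job may now accept a delay in order to inflict a longer delay on a rival, and equilibria fail to exist even in very small games. For two identical machines, Lavie and Tamir restored stability by giving the machines opposite priority lists. They left open the design of stable policies with good social cost for more than two machines.

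This paper solves the design problem. We show that the obstacle is the requirement that a machine work whenever a job is waiting. Under this requirement no deterministic non-preemptive mechanism is always stable on three or more machines, and priority lists that are stable on almost all instances are essentially no better than shortest-first. If machines may stay idle, a mechanism can remove every incentive to harm a rival, while keeping a logarithmic price of anarchy on unrelated machines.

\subsection{Notation and Problem Statements}

An {\em instance} consists of machines $M_1,\ldots,M_m$ and a set $J$ of $n$ jobs. We identify a job with its ID; the IDs are arbitrary distinct positive integers. Job $j$ has processing time $p_{ij}\in(0,\infty]$ on $M_i$, and may use $M_i$ only if $p_{ij}$ is finite. Its {\em weight} is $w_j=\min_i p_{ij}<\infty$. These are {\em unrelated} machines. The machines are {\em related} if $p_{ij}=p_j/r_i$ for lengths $p_j$ and speeds $r_i$, and {\em identical} if all speeds are $1$.

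A {\em policy} for $M_i$ maps every finite set of jobs, given by their IDs and processing-time vectors, to a schedule of these jobs on $M_i$. It may depend on $i$, on $m$, and on the speeds, but not on jobs that chose other machines. All our policies are deterministic and {\em non-preemptive}: job $j$ runs in one interval of length $p_{ij}$, and finishes at the end of this interval. Idle time is allowed unless stated otherwise. A {\em mechanism} consists of one policy per machine. Two special kinds will be used.
\begin{itemize}
\item In a {\em list mechanism}, every machine has a fixed linear order on all possible jobs (IDs together with processing-time vectors). It runs its jobs in this order without idle time. On each instance this gives a game with priority lists, as in~\cite{LT25}.
\item In an {\em efficiency-based mechanism}, the schedule of $M_i$ depends only on the triples $(j,p_{ij},w_j)$ of its jobs. The dependence is arbitrary.
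\end{itemize}

A {\em profile} $s$ assigns every job to a machine it may use. Let $C_j(s)$ be the resulting completion time of $j$, and let $s_{-j}$ be the profile obtained by deleting $j$. A {\em competition structure} gives every job $j$ a set of rivals $\mathcal R_j\subseteq J\setminus\{j\}$, and
\[
rank_j(s)=1+|\{k\in\mathcal R_j: C_k(s)<C_j(s)\}|+\tfrac12|\{k\in\mathcal R_j: C_k(s)=C_j(s)\}|.
\]
Job $j$ minimizes the pair $(rank_j(s),C_j(s))$ lexicographically. A deviation is {\em beneficial} if it decreases this pair. The main model of~\cite{LT25} is {\em full competition}, where $\mathcal R_j=J\setminus\{j\}$. The classical game has {\em no competition}, that is, $\mathcal R_j=\emptyset$. The competition classes of~\cite{RT23,LT25} are another special case.

A profile is a {\em pure Nash equilibrium} (NE) if no job has a beneficial deviation. It is {\em strong} if no joint deviation of a set of jobs is beneficial for all of them. The {\em makespan} of $s$ is $\max_j C_j(s)$, so it includes any idle time. We compare it with $\OPT$, the minimum makespan of a centrally planned schedule without idle time. The {\em price of anarchy} (PoA) of a mechanism is the supremum of the ratio between the two, over all instances and all their NE.

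\begin{definition}
A mechanism is {\em competition-proof} if, for every instance and every competition structure, a unilateral deviation is beneficial exactly when it reduces the completion time of the deviating job.
\end{definition}

Some games have no NE only because of exact ties. The next definition lets us set these games aside.

\begin{definition}
An instance is {\em tie-free} if $\sum_{j\in A}p_{ij}\ne\sum_{j\in B}p_{i'j}$ for all $i,i'$ and all disjoint nonempty $A,B\subseteq J$ for which the sums are finite. A mechanism is {\em almost stable} if, for every finite set of IDs, the instances with no NE under full competition have Lebesgue measure zero. On identical or related machines the measure is on the job lengths. On unrelated machines it is on the finite processing times, for every fixed pattern of infinite ones.
\end{definition}

Almost every instance is tie-free.

\subsection{Why Competition Destroys Equilibria}
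\label{sec:why}

Consider two identical machines and two competing jobs, of lengths $2$ and $1$. Suppose that on either machine, when the jobs are together, the long job finishes no later than the short one. Then the long job always wants to join the short job, the short job always wants to leave, and there is no NE. This rules out longest-first. It also rules out the mechanisms ACOORD and BCOORD of~\cite{Car13}, which on identical machines order the jobs by ID and let them finish together, respectively.

The trouble is that the long job can delay a job that would otherwise have finished before it. Our mechanisms prevent this: an arriving job that finishes at time $t$ changes no completion time smaller than $t$. Shortest-first has this property when there are no ties, but it lets short jobs occupy machines on which they are very inefficient. We use idle time to make such jobs wait.

\subsection{Related Work}

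Christodoulou et al.~\cite{CKN09} introduced coordination mechanisms. They already used small delays to break ties, and obtained PoA $\frac43-\frac1{3m}$ on identical machines. Immorlica et al.~\cite{ILMS09} analyzed the standard policies without competition. Longest-first has a NE and constant PoA on related machines. Shortest-first always has a NE, its equilibria are the outputs of the greedy algorithm of Ibarra and Kim~\cite{IK77}, and its PoA is $O(\log m)$ on related machines and at most $m$ on unrelated machines. Arbitrary priority lists are studied in~\cite{RST21}, and mixtures of shortest-first and longest-first in~\cite{Mixed26}.

For unrelated machines, Azar et al.~\cite{AFJMS15} order the jobs by their inefficiency $p_{ij}/w_j$, a quantity that goes back to Davis and Jaffe~\cite{DJ81}. This list mechanism has PoA $O(\log m)$, which they show to be optimal among list mechanisms, but it may have no NE. Caragiannis~\cite{Car13} and Caragiannis and Fanelli~\cite{CF19} obtained PoA $O(\log m)$ together with a NE, using preemption and idle time. (In their terminology, any policy with idle time is grouped with the preemptive ones.) All these mechanisms use only the triples $(j,p_{ij},w_j)$. With preemption, PoA $O(\log m/\log\log m)$ is possible~\cite{Car13}, and Abed and Huang~\cite{AH12} gave a matching lower bound under symmetry and independence assumptions. All of these results concern games without competition.

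Preferences that depend on other players appear in the social context games of Ashlagi et al.~\cite{AKT08}. Hoefer and Skopalik~\cite{HS09} showed that several standard policies lose their equilibria when jobs are altruistic, while a time-sharing policy keeps them. Rank-based utilities were studied in~\cite{RT23} for machines that process their jobs in parallel.

The closest work is that of Lavie and Tamir~\cite{LT25}. In addition to their two-machine mechanism, they show that deciding whether a NE exists is NP-complete, and that the equilibria of priority lists on identical machines, when they exist, are within a factor $2-\frac1m$ of optimal. They also obtain equilibria on identical machines in a seniority model, where the machines know the competition classes and remember the order of arrival. Our mechanisms need neither kind of information.

\subsection{Our Results}

Our main result is the following.

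\begin{theorem}
\label{thm:main}
For every $m$ there is a competition-proof, efficiency-based, non-preemptive mechanism with idle time for $m$ unrelated machines, such that for every instance and every competition structure:
\begin{enumerate}
\item The game has a unique NE. It is strong, it does not depend on the competition structure, and it is reached from any profile within $n$ rounds of best responses.
\item The makespan of this NE is $O(\log m)\cdot\OPT$.
\end{enumerate}
Every deterministic, efficiency-based, non-preemptive mechanism, with or without idle time, has PoA at least $(\frac12-o(1))\log_2m$, both under full competition and with no competition.
\end{theorem}

Thus, within this class of mechanisms, stability under arbitrary competition costs only a constant factor. Section~\ref{sec:offers} proves the equilibrium properties for a general family of mechanisms. Section~\ref{sec:upper} presents members of the family for identical, related and unrelated machines. Section~\ref{sec:lower} proves the lower bound.

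In Section~\ref{sec:lists} we show that for $m\ge3$ every mechanism without idle time fails to have a NE on some instance. We then determine how well almost stable list mechanisms can perform. Table~\ref{tab:results} summarizes the bounds. On unrelated machines, idle time yields an exponential improvement.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Machines & Best almost stable list mechanism & Our mechanisms with idle time\\
\hline
Identical & exactly $2-\frac1{m-1}$ & at most $(1+\epsilon)(2-\frac1m)$\\
Related & $\Theta(\log m)$, for worst-case speeds & $O(1)$\\
Unrelated & exactly $m$ & $\Theta(\log m)$\\
\hline
\end{tabular}
\caption{The PoA for $m\ge3$. The middle column refers to tie-free instances under full competition. The right column refers to all instances and all competition structures.}
\label{tab:results}
\end{table}

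\section{Offer Mechanisms - Equilibrium Existence and Computation}
\label{sec:offers}

A {\em history} $H$ of a machine is a sequence of scheduled jobs together with their completion times. Let $t(H)$ be its last completion time, or $0$ if $H$ is empty. An {\em offer mechanism} specifies, for every machine $M_i$, history $H$, and job $j\notin H$ that may use $M_i$, a finite {\em offer}
\[
F_i(H,j)\ge t(H)+p_{ij}.
\]
The offer does not depend on the other waiting jobs. The machine starts from the empty history. It repeatedly selects the waiting job with the smallest offer, and schedules that job to finish exactly at the offered time. We require the offers to be {\em separated}: $F_i(H,j)\ne F_{i'}(H',j')$ whenever $(i,j)\ne(i',j')$. In particular, no two jobs finish at the same time.

Separation is obtained by rounding. Fix $\epsilon\in(0,1]$, let $\gamma_{ij}$ be the largest number of the form $2^e$, $e\in\mathbb Z$, that is at most $\epsilon p_{ij}$, and let
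\[
\Gamma_{ij}=\Big\{\gamma_{ij}\Big(z+\frac1{2(mj+i)+1}\Big): z\in\mathbb Z\Big\}.
\]
When an element of $\Gamma_{ij}$ is written in lowest terms, the odd part of its denominator is $2(mj+i)+1$. These grids are therefore pairwise disjoint, and it suffices to choose $F_i(H,j)\in\Gamma_{ij}$. Let $\lceil x\rceil_{ij}$ be the smallest element of $\Gamma_{ij}$ that is at least $x$. Then $\lceil x\rceil_{ij}<x+\epsilon p_{ij}$.

The following algorithm extends the greedy algorithm of~\cite{IK77} to offers.

\begin{algorithm}[H]
\caption{- Computing the equilibrium $s^*$ of an offer mechanism}
\label{alg:greedy}
\begin{algorithmic}[1]
\STATE Let $H_1,\ldots,H_m$ be empty histories.
\FOR{$k=1,\ldots,n$}
\STATE Choose an unassigned job $j_k$ and a machine $M_{i_k}$ minimizing $t_k=F_{i_k}(H_{i_k},j_k)$.
\STATE Assign $j_k$ to $M_{i_k}$, and append it to $H_{i_k}$ with completion time $t_k$.
\ENDFOR
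\end{algorithmic}
\end{algorithm}

We have $t_1<\cdots<t_n$. Indeed, after iteration $k$ the new offers of $M_{i_k}$ exceed $t_k$, and the offers of the other machines are unchanged.

\begin{theorem}
\label{thm:offers}
Every offer mechanism is competition-proof. For every competition structure, the output $s^*$ of Algorithm~\ref{alg:greedy} is the unique NE, and it is strong. Every sequence of beneficial deviations is finite. If every job plays a best response at least once per round, then best-response dynamics reaches $s^*$ within $n$ rounds.
\end{theorem}

\begin{proof}
We begin with the property promised in Section~\ref{sec:why}.

\begin{claim}
\label{cl:past}
The jobs that finish before $j$ in a profile $s$ are exactly the jobs that finish before time $C_j(s)$ in $s_{-j}$. They have the same completion times in both profiles.
\end{claim}

\begin{proof}
Only the machine of $j$ is affected by deleting $j$. Its runs with and without $j$ coincide until the step in which $j$ is selected. The jobs selected earlier finish before $C_j(s)$. At that step all other waiting jobs have offers larger than $C_j(s)$, so in both runs they finish after $C_j(s)$.
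\end{proof}

For fixed $s_{-j}$, the claim shows that $rank_j(s)$ is a non-decreasing function of $C_j(s)$. Hence the mechanism is competition-proof. If $j$ reduces its completion time to $C'$, then the completion times smaller than $C'$ are unchanged, and by separation $C'$ is a new completion time. So the sorted vector of completion times decreases lexicographically, and beneficial deviations cannot cycle.

\begin{claim}
\label{cl:prefix}
Suppose that $s$ agrees with $s^*$ on $j_1,\ldots,j_{k-1}$. Then in $s$ these jobs finish at $t_1,\ldots,t_{k-1}$, and no other job finishes before $t_k$. Moreover, $C_{j_k}(s)=t_k$ if and only if $s$ assigns $j_k$ to $M_{i_k}$.
\end{claim}

\begin{proof}
We show by induction on $k$ that the schedule of each $M_i$ in $s$ begins with the history $H_i$ held at the start of iteration $k$. This is trivial for $k=1$. Given this property for $k$, the next completion time on any machine is one of the offers compared in iteration $k$. It is thus at least $t_k$, with equality only for $j_k$ on $M_{i_k}$. If $j_k$ is on $M_{i_k}$, then it is selected next. This gives both the claim and the induction step.
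\end{proof}

Let $s\ne s^*$, and let $j_k$ be the first job on which the two profiles differ. In $s$, this job finishes after time $t_k$ and after $j_1,\ldots,j_{k-1}$. If it moves to $M_{i_k}$, then it finishes at $t_k$ and only these jobs precede it. The same is true in $s^*$. So $j_k$ strictly prefers both of these profiles to $s$. Consequently $s$ is not a NE, and a joint deviation from $s^*$ to $s$ harms one of its participants. Thus $s^*$ is the unique NE and is strong.

Finally, once $j_1,\ldots,j_{k-1}$ are placed as in $s^*$, the unique best response of $j_k$ is $M_{i_k}$. By induction, $j_1,\ldots,j_k$ are placed as in $s^*$ from the end of round $k$ onward.
\end{proof}

\section{Equilibrium Inefficiency of Offer Mechanisms}
\label{sec:upper}

By Theorem~\ref{thm:offers}, it remains to choose offers for which Algorithm~\ref{alg:greedy} produces a short schedule.

\subsection{Identical Machines}

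\begin{theorem}
On identical machines, the offers $F_i(H,j)=\lceil t(H)+p_j\rceil_{ij}$ give PoA at most $(1+\epsilon)(2-\frac1m)$, for every competition structure.
\end{theorem}

\begin{proof}
Let $p$ be the length of $j_n$. Before the last iteration, some machine has total work at most $\OPT-p/m$. Rounding adds at most an $\epsilon$ fraction to each job, so this machine offers $j_n$ at most $(1+\epsilon)(\OPT-p/m+p)$. The bound follows from $p\le\OPT$.
\end{proof}

\subsection{Slotted Mechanisms}

For the other two machine models we set $\epsilon=1$ and divide time as follows. Fix an integer $K\ge2$. For every $e\in\mathbb Z$, the interval $[2^e,2^{e+1}]$ is an {\em epoch}, and it is split into $K$ {\em slots} of length $\ell=2^e/K$.

A {\em slotted mechanism} is given by a rule that determines whether job $j$ is {\em admitted} to a given slot of $M_i$. The rule may depend on $j$ and on what $M_i$ has processed in earlier slots. Every job that may use $M_i$ is admitted to the last slot of each epoch. The offer $F_i(H,j)$ is the smallest $c\in\Gamma_{ij}$ such that $c-p_{ij}\ge t(H)$ and $[c-p_{ij},c]$ lies within a slot to which $j$ is admitted. Here admission is evaluated as if the machine stayed idle after $H$. The last slots of the epochs become arbitrarily long, so the offer exists.

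\begin{claim}
\label{cl:slot}
Consider the NE $s^*$ and a slot of length $\ell$. Suppose that job $j$, wherever it is assigned, is unfinished at the end of the slot, and that the rule of $M_i$ admits $j$ to the slot. Then $M_i$ is busy for more than $\ell/2-p_{ij}$ time in the slot.
\end{claim}

\begin{proof}
Let the slot be $[a,a+\ell]$, and let $X$ be the busy time of $M_i$ in it. Stop Algorithm~\ref{alg:greedy} just before the first iteration with $t_k>a+\ell$. Then $j$ is unassigned and $F_i(H_i,j)>a+\ell$.

Each job $j'$ that $M_i$ runs in the slot finishes at $\lceil x+p_{ij'}\rceil_{ij'}<x+2p_{ij'}$, where $x$ is the maximum of $a$ and the preceding completion time. Hence $\max\{a,t(H_i)\}\le a+2X$. If $2X+2p_{ij}\le\ell$, then $j$ fits in the remainder of the slot and $F_i(H_i,j)\le a+\ell$, a contradiction.
\end{proof}

\subsection{Related Machines}

Let $r_1\ge\cdots\ge r_m$. We group the machines so that the total speed roughly doubles from one group to the next; a similar grouping is used in online load balancing~\cite{IKPS18}. For $g\ge0$ let
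\[
B_g=\{M_i: 2^{g-1}r_1<r_1+\cdots+r_i\le2^gr_1\},
\]
and let $r(B_g)$ be the total speed of $B_g$. Note that $B_0=\{M_1\}$.

Take $K=2$. In an epoch with slots of length $\ell$, put $\tau=\ell/18$. The {\em reach} of a job is the largest $g$ such that some machine of $B_g$ can run it in time at most $\tau$, or $0$ if there is no such $g$. The {\em home} of a job with reach $g$ is $B_{\max\{g-1,0\}}$. In the first slot of the epoch, a job is admitted exactly on the machines of its home.

\begin{theorem}
On related machines, this mechanism has PoA at most $108$, for every competition structure.
\end{theorem}

\begin{proof}
Consider the epoch with $\OPT\le\tau<2\OPT$. Suppose that a job $j$, with home $B_g$, is unfinished at the end of its first slot. Every machine of $B_g$ can run $j$ in time at most $\tau$. By Claim~\ref{cl:slot}, each of these machines is busy for more than $8\tau$ time in the slot. So the jobs with home $B_g$ have total length greater than $8\tau\,r(B_g)$.

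On the other hand, these jobs have reach at most $g+1$, so an optimal schedule places them on $B_0\cup\cdots\cup B_{g+1}$. Their total length is therefore at most $\tau2^{g+1}r_1$. To get a contradiction, it suffices to show that $r(B_g)\ge2^{g-2}r_1$. This is clear for $g=0$. If $g\ge1$, then $j$ has reach $g+1$, so $B_{g+1}$ has a first machine $M_k$. By the definition of the groups, $r(B_g)+r_k>2^{g-1}r_1\ge r_k$. Thus $B_g$ is nonempty, $r_k\le r(B_g)$, and $r(B_g)>2^{g-2}r_1$.

Hence all jobs finish by the end of the first slot, which is at time $3\ell=54\tau<108\,\OPT$.
\end{proof}

\subsection{Unrelated Machines}

The {\em Doubling-Tolerance} mechanism uses $K=d+1$ slots per epoch, where $d=\lfloor\log_{4/3}m\rfloor+1$. Every machine $M_i$ keeps a {\em tolerance} $\theta_i$, which is reset to $1$ at the start of each epoch. In each of the first $d$ slots of the epoch it acts as follows.
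\begin{itemize}
\item It admits job $j$ if and only if $p_{ij}\le\theta_iw_j$.
\item If it was busy for at most a quarter of the slot, then the slot is {\em light} for $M_i$, and $\theta_i$ is doubled at the end of the slot. Otherwise the slot is {\em heavy}, and $\theta_i$ is unchanged.
\end{itemize}
So a machine accepts inefficient jobs only after it has been short of work for a while. The mechanism is efficiency-based. As in~\cite{AFJMS15}, the analysis tracks the total weight of the unfinished jobs. The values $1/\theta_i$ play the role of the exponential prices in online load balancing~\cite{AAFPW97}.

\begin{theorem}
\label{thm:unrelated}
On unrelated machines, Doubling-Tolerance has PoA at most $64(\log_{4/3}m+2)$, for every competition structure.
\end{theorem}

\begin{proof}
Consider $s^*$ and the epoch with $16\OPT\le\ell<32\OPT$. At the start of each of its slots,
\begin{equation}
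\label{eq:inv}
w_j<\frac{2p_{ij}}{\theta_i}\qquad\mbox{for every unfinished job $j$ and every $i$ with $p_{ij}\le\OPT$.}
\end{equation}
If $\theta_i=1$, this holds because $w_j\le p_{ij}$. Otherwise, $M_i$ has had a light slot with tolerance $\theta_i/2$. Since $\ell/2-p_{ij}\ge\ell/4$, Claim~\ref{cl:slot} implies that $j$ was not admitted to that slot. This is exactly~\eqref{eq:inv}.

Fix one of the first $d$ slots. At its start, let $Y=\sum_i1/\theta_i$, and let $W$ be the total weight of the unfinished jobs. Apply~\eqref{eq:inv} to each unfinished job and its machine in an optimal schedule. Summing gives
\[
W\le2\OPT\cdot Y.
\]
If the slot is heavy for $M_i$, then the jobs that $M_i$ runs in it have total weight more than $\ell/(4\theta_i)\ge4\OPT/\theta_i$. All these jobs are counted in $W$. Therefore
\[
\sum_{i:\ \mathrm{heavy}}\frac1{\theta_i}\le\frac{W}{4\OPT}\le\frac Y2.
\]
The other machines account for at least half of $Y$, and they double their tolerances. So at the end of the slot the sum is at most $3Y/4$.

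After $d$ slots we have $\sum_i1/\theta_i\le m(3/4)^d<1$, and hence $\theta_i\ge2$ for all $i$. If a job $j$ were still unfinished, then~\eqref{eq:inv}, applied to a machine with $p_{ij}=w_j\le\OPT$, would give $w_j<w_j$. Thus all jobs finish by the end of the epoch, which is at time $2K\ell<64K\cdot\OPT$.
\end{proof}

\section{A Lower Bound for Unrelated Machines}
\label{sec:lower}

Like the lower bounds of~\cite{ANR95,AFJMS15}, our instance has levels of machines with geometrically decreasing sizes. There are two additional difficulties. A policy may reorder and delay all of its jobs whenever one job arrives or leaves. Also, a deviation that delays a job may still improve its rank.

\begin{theorem}
\label{thm:lower}
Let $h\ge2$ be an integer and let $m\ge h^22^{h+1}$. For every efficiency-based non-preemptive mechanism, there are an instance with $p_{ij}\in\{1,\infty\}$ and a profile with makespan greater than $\frac h2\OPT$ that is a NE both under full competition and with no competition.
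\end{theorem}

\begin{proof}
On such instances the schedule of a machine depends only on the IDs of its jobs. Completion times on one machine are at least $1$ apart. If some machine needs more than $h(h+1)$ time for some set of at most $h+1$ jobs, then we allow these jobs to use only that machine, and are done. Assume that this never happens.

Color every nonempty set of at most $h+1$ IDs by recording two numbers for each machine: the time at which it finishes the set, rounded up to an integer, and the position in ID order of the job that finishes last. There are finitely many colors. By Ramsey's theorem, there is an infinite set $I$ of IDs in which the color of such a set depends only on its size $k$. Denote the two numbers for $M_i$ by $T_i(k)$ and $\pi_i(k)$. We use only IDs from $I$.

For $1\le t\le h$, let $n_i(t)$ be the least $k\ge0$ with $T_i(k+1)>t$. Since $T_i(k)\ge k$, we have $n_i(t)\le t$. Machine $M_i$ finishes any set of at most $n_i(t)$ jobs by time $t$, and finishes any set of $n_i(t)+1$ jobs after time $t$.

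\paragraph{The profile.}
Let $m_t=2h^22^{h-t}$, so that $1+\sum_{t=1}^hm_t\le m$. Take $m_h+1$ machines. Among them, choose one that minimizes $T_i(n_i(h)+1)$, call it the {\em root}, and denote this minimum by $T\ge h+1$. The other $m_h$ machines form {\em level} $h$. For each $t<h$, take $m_t$ further machines as level $t$. The root $M_i$ receives $n_i(h)+1$ jobs, and every machine $M_i$ of level $t$ receives $n_i(t)$ jobs. Any remaining machines are not used. The makespan exceeds $h$.

To choose the IDs, we build a linear order on the jobs. Start with the jobs of the root, and then go through the machines of levels $h,h-1,\ldots,1$. When treating a machine $M_i$ with $k$ jobs, put $\pi_i(k+1)-1$ of them before all the jobs placed so far, and put the rest after all those jobs. Assign IDs from $I$ in this order. As a result:
\begin{quote}
$(*)$ If a job of the root, or of a level above $t$, moves to a machine of level $t$, then it finishes last on that machine, and after time $t$.
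\end{quote}

\paragraph{The strategy sets.}
The last job on each machine may use only that machine. Every other job $j$ may use its own machine and one more machine, its {\em partner}. The choice of partners does not affect the schedule.

A job of the root gets a partner in level $h$. Now let $j$ be a non-last job in level $t$, and let $u=\lceil C_j\rceil\le t-1$. Call $j$ {\em crowded} if at least $2h$ other jobs finish in $[C_j,u]$. If $j$ is crowded, it gets a partner in level $u$. Otherwise it gets a partner in level $t-1$.

For each $u$, at most $2h$ non-crowded jobs finish in $(u-1,u]$, as the earliest of them shows. So there are at most $2h^2$ non-crowded jobs. Every machine above level $u$ has at most one job finishing in $(u-1,u]$. Hence level $u<h$ must supply at most $2h^2+\sum_{t>u}m_t=m_u$ partners, and level $h$ must supply at most $h$. We can therefore choose all partners distinct. Sending every non-last job to its partner shows that $\OPT\le2$.

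\paragraph{Stability.}
Let $j$ move to its partner and finish at time $C'$. If $j$ comes from the root, then $C'>T-1\ge C_j$, by $(*)$ and the choice of the root. Otherwise $C'>u\ge C_j$ by $(*)$. So the profile is a NE with no competition.

Now assume full competition. Jobs on the partner all finish before $j$ after the move, and jobs on uninvolved machines keep their completion times. None of these jobs contributes less to the rank of $j$ than before. It remains to account for the jobs on the machine that $j$ left.
\begin{itemize}
\item If $j$ left the root, then the remaining jobs finish by time $h<C'$. All of them precede $j$.
\item If $j$ is crowded, then its machine had fewer than $h$ other jobs, so their contribution drops by less than $h$. At least $2h$ jobs on other machines finished in $[C_j,u]$, and now they all precede $j$. Their contribution grows by at least $h$.
\item Otherwise, let the machine have level $t$ and $k$ jobs. Since $j$ was not last, at most $k-2$ of them preceded it. After the move the remaining $k-1$ jobs finish by time $t$, so at least $k-2$ of them finish by time $t-1<C'$.
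\end{itemize}
In each case the rank of $j$ does not decrease, so the move is not beneficial.
\end{proof}

We may take $h=\log_2m-O(\log\log m)$. Theorem~\ref{thm:main} now follows from Theorems~\ref{thm:offers}, \ref{thm:unrelated} and~\ref{thm:lower}.

\section{Mechanisms without Idle Time}
\label{sec:lists}

Throughout this section we assume full competition. Our first observation extends the argument of~\cite{LT25} for a global priority list.

\begin{theorem}
On $m\ge3$ identical machines, every non-preemptive mechanism without idle time has an instance with $m$ unit jobs and no NE.
\end{theorem}

\begin{proof}
By Ramsey's theorem there are $m$ IDs such that each machine, when given two of these unit jobs, either always runs the smaller ID first or always runs the larger ID first. Two machines follow the same rule. If some machine is empty, then another machine has at least two jobs, and the last of them benefits from moving to the empty machine. Otherwise every machine has one job. Of the jobs on the two machines with the same rule, the one that the rule favors can join the other and reduce its rank by $\frac12$.
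\end{proof}

This instance relies on ties. The rest of the section shows that priority lists remain limited when ties are excluded.

\begin{theorem}
\label{thm:lists}
Let $m\ge3$ and assume full competition. Let $\alpha=2-\frac1{m-1}$ for identical machines, and $\alpha=m$ for unrelated machines.
\begin{enumerate}
\item There is a list mechanism under which every tie-free instance has a NE, and all its NE have makespan at most $\alpha\cdot\OPT$.
\item For every almost stable list mechanism and every $\epsilon>0$, there is a tie-free instance that has a NE, and all its NE have makespan at least $(\alpha-\epsilon)\OPT$.
\end{enumerate}
For related machines, the first statement holds with $\alpha=O(\log m)$ for all speeds, and the second holds with $\alpha=\Omega(\log m)$ for suitable speeds.
\end{theorem}

For related and unrelated machines, the first statement is attained by shortest-first. This policy selects jobs by the offers $t(H)+p_{ij}$. On a tie-free instance the offers compared by a machine are distinct, and no two jobs finish together. Hence Claim~\ref{cl:past} holds, and the NE are the same as with no competition. The bounds of~\cite{ILMS09} quoted in the introduction then apply.

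For the second statement, we show that stability forces the lists to resemble shortest-first on suitable jobs. We then adapt the known bad instances for that policy~\cite{ILMS09,AFJMS15}.

\subsection{Stability Conditions}

\begin{claim}
\label{cl:cond}
Consider a NE of a list mechanism on a tie-free instance.
\begin{enumerate}
\item[(a)] The job $z$ that finishes last cannot finish earlier by moving. On every machine that $z$ may use, all other jobs assigned to that machine precede $z$ in its list.
\item[(b)] Suppose that $j$ starts at time $S$ on $M_i$ and can finish at time $C'<C_j$ by moving. Then $C'>S$, and $j$ is immediately followed on $M_i$ by a job $k$ with $p_{ik}<p_{ij}$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Job $z$ has the worst possible rank. It benefits from any move that makes it finish earlier, and from any move that puts it ahead of another job.

(b) The move must increase the rank of $j$, so some job that finished after $C_j$ now finishes before $C'$. Only the jobs following $j$ on $M_i$ become earlier. The first of them, $k$, therefore satisfies $S+p_{ik}<C'<S+p_{ij}$.
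\end{proof}

A {\em type} is a nominal job length or, on unrelated machines, a nominal processing-time vector.

\begin{claim}
\label{cl:pool}
Fix an almost stable list mechanism, finitely many types, an integer $N$, and $\eta\in(0,1)$. There is a pool of jobs, with $N$ jobs of each type, such that:
\begin{enumerate}
\item Every processing time is between $1-\eta$ and $1$ times its nominal value.
\item Every nonempty subset of the pool is tie-free and has a NE.
\item In the list of each machine, for any two types that may use it, all jobs of one type precede all jobs of the other.
\end{enumerate}
\end{claim}

\begin{proof}
Start with a much larger number of jobs of each type. Choose their processing times in the required ranges, avoiding the finitely many null sets on which the second property fails. Given two sets of equal even size in a linear order, the first half of one of them precedes the second half of the other. Apply this observation once for each machine and each pair of types, discarding jobs as needed to keep the sizes equal.
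\end{proof}

All the lower-bound instances below are subsets of such a pool, with $N$ sufficiently large.

\begin{claim}
\label{cl:one}
On related machines, let $U$ and $V$ be types of lengths $p$ and $q$ with $p\ge10q$, and let $\eta\le0.1$. If $N$ is sufficiently large in terms of the speeds, then at most one machine lists $U$ before $V$.
\end{claim}

\begin{proof}
Let $E$ be the set of machines that list $U$ before $V$, and suppose that $|E|\ge2$. Let $M_a$ and $M_b$ be the two fastest machines in $E$, and measure time so that $r_a\ge r_b=1$. Take
\[
u=\lceil r_a/4\rceil \mbox{ jobs of type } U\qquad\mbox{and}\qquad 1+\sum_{M_i\notin E}\lfloor2r_i\rfloor \mbox{ jobs of type } V.
\]
If $u>1$, then $u<r_a/2$. Consider a NE, and let $z$ be its last job. We use parts (a) and (b) of Claim~\ref{cl:cond}.

Suppose that $z$ has type $U$. By (a), no $V$-job is on $E$. If $u=1$, then one of $M_a,M_b$ is empty. If $u>1$, then $z$ could finish before $p/2$ on $M_a$, so the makespan is less than $p/2$ and $M_b$ is empty. Some $M_i\notin E$ holds more than $2r_i$ jobs of type $V$. The last of them finishes after $1.8q$ and is not followed by a shorter job. It could finish by time $q$ on the empty machine, contradicting (b).

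Suppose that $z$ has type $V$. By (a), all $U$-jobs are on $E$. Either they are all on $M_a$, or one of them is on a machine of speed at most $1$. So the makespan is at least $0.9p/4>2q$. Every $M_i\notin E$ then holds at least $\lfloor2r_i\rfloor$ jobs other than $z$, since otherwise $z$ could finish there by time $2q$. Hence no $V$-job other than $z$ is on $E$. If $u=1$, then one of $M_a,M_b$ has no $U$-job. If $u>1$, then $z$ could finish by $p/2+q<0.9p$ on $M_a$, so $M_b$ has no $U$-job. In both cases $z$ could finish by time $q$, contradicting (a).
\end{proof}

\subsection{Identical Machines}

\begin{proof}[Proof of Theorem~\ref{thm:lists} for identical machines]
Let $M_1$ use longest-first, and let all other machines use shortest-first. Given a tie-free instance, repeatedly let a least loaded machine take the first unassigned job in its list, as in~\cite{LT25}. Then $M_1$ receives the longest jobs, and the remaining jobs finish in increasing order of length.

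A job that moves is placed behind all the jobs assigned to its new machine before its own assignment, so it does not start earlier. It delays another job only if it moves between two shortest-first machines. In that case it delays only longer jobs, which already finished after it. So its rank does not improve, and the profile is a NE.

Now take any NE, and let its last job $z$ have length $p$ and starting time $S$. If $S=0$, the schedule is optimal. Otherwise, by Claim~\ref{cl:cond}(a), every machine has load at least $S$ apart from $z$, and the other jobs on $M_1$ are longer than $z$. So the load of $M_1$ apart from $z$ is at least $p$, and $m\cdot\OPT\ge(m-1)S+2p$. Therefore
\[
(m-1)(S+p)\le m\cdot\OPT+(m-3)p\le(2m-3)\OPT,
\]
which proves the first statement.

For the second statement, take a type $U$ of length $1$ and a type $V$ of length $\delta$, where $1/\delta$ is a large integer, and let $\eta$ be small. Call a machine {\em regular} if it lists $V$ before $U$. By Claim~\ref{cl:one}, the number $\mu$ of regular machines is $m$ or $m-1$. Take $m-\mu+1$ jobs of type $U$ and $(\mu-1)/\delta$ jobs of type $V$. Then $\OPT\le1$.

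In any NE, some regular machine has $V$-load at most $1-1/\mu$. By Claim~\ref{cl:cond}(b), every $V$-job finishes by $1-1/\mu+2\delta<1-\eta$. So the last job has type $U$, and by Claim~\ref{cl:cond}(a) all $V$-jobs are on regular machines. One of these machines has $V$-load at least $(1-\eta)(1-1/\mu)$. Applying Claim~\ref{cl:cond}(b) to its last $V$-job shows that every regular machine has $V$-load at least $(1-\eta)(1-1/\mu)-2\delta$. Either some $U$-job is on a regular machine, or two $U$-jobs share a machine. In both cases the makespan is at least $(1-\eta)(2-1/\mu)-2\delta$, and $\mu\ge m-1$.
\end{proof}

\subsection{Related Machines}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lists} for related machines]
We may assume that $m$ is large. For $0\le c\le h$, {\em class} $c$ consists of $3h^330^c$ machines of speed $10^{-c}$, and so has total speed $\sigma_c=3^{c+1}h^3$. Let $h=\Theta(\log m)$ be the largest integer for which this uses at most $m$ machines. The remaining machines have speed $10^{-2h}$. Type $c$ has length $10^{-c}$. Let $\eta=0.1$, and take one job of type $c$ for every machine of class $c$. Then $\OPT\le1$.

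Call a machine {\em regular} if it lists the types from shortest to longest. By Claim~\ref{cl:one}, at most $\binom{h+1}2\le h^2$ machines are irregular. Consider a NE with makespan at most $h$. The machines of speed $10^{-2h}$ are empty, and the irregular machines hold jobs of total length at most $h^3$. We prove the following for $t=h+1,h,\ldots,1$:
\begin{quote}
Every regular machine of a class $c<t$ spends at least $0.8(h+1-t)$ time on jobs of types $t,\ldots,h$.
\end{quote}
This is trivial for $t=h+1$. Let $t\le h$, assume the statement for all larger values, and put $x=0.8(h-t)$.

We first find a job of type $t$ that finishes on a regular machine at time at least $x+0.9$. If a job of type $t$ is on a regular machine of a class $c\ge t$, then it finishes no earlier than $0.8(h-c)+0.9\cdot10^{c-t}\ge x+0.9$. Otherwise, the regular machines of classes below $t$ hold type-$t$ jobs of total length at least $0.9\sigma_t-h^3\ge\sigma_t/2$. This exceeds their total speed. So one of them spends at least one time unit on type $t$, after spending at least $x$ on shorter types.

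Let $j$ be the last job of type $t$ on the machine just found. It is not followed by a shorter job, so by Claim~\ref{cl:cond}(b) it cannot finish before $x+0.9$ on any machine. On a regular machine of a class $c<t$, it takes at most $0.1$ time and is preceded only by jobs of types $t,\ldots,h$. Each such machine therefore spends at least $x+0.8$ on these types. This completes the induction.

Class $0$ contains a regular machine, so the case $t=1$ shows that the makespan is at least $0.8h$.
\end{proof}

\subsection{Unrelated Machines}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:lists} for unrelated machines]
Choose an integer $k\ge2m$ and let $R=k+\frac12$. Choose $\delta$ such that $1/(4\delta)$ is an integer and $R\delta\le\frac18$, and choose $\eta\le0.1/(k+1)$. For $1\le t\le m$, type $t$ has processing time $\delta^{m-t}$ on $M_t$, processing time $R\delta^{m-t}$ on $M_{t+1}$, and may use no other machine. Here $M_{m+1}=M_1$.

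\begin{claim}
For $2\le t\le m$, machine $M_t$ lists type $t-1$ before type $t$.
\end{claim}

\begin{proof}
Suppose otherwise. Write $U$ for type $t$ and $V$ for type $t-1$, and measure time in units of $\delta^{m-t}$. Nominally, a $U$-job takes $1$ on $M_t$ and $R$ on $M_{t+1}$, and a $V$-job takes $\delta$ on $M_{t-1}$ and $R\delta$ on $M_t$. These three machines are distinct, since $m\ge3$. Take $k+1$ jobs of type $U$ and $(k+\frac14)/\delta$ jobs of type $V$. Consider a NE with last job $z$.

Either all $U$-jobs are on $M_t$ or one is on $M_{t+1}$, so the makespan is at least $k+0.4$. Every $V$-job can finish by $k+\frac14$ on $M_{t-1}$. By Claim~\ref{cl:cond}(a), $z$ has type $U$. It can finish by $k+1$ on $M_t$, so the makespan is at most $k+1$, and $M_{t+1}$ holds at most one job. If $M_{t+1}$ were empty, then $z$ would finish no earlier than $k+0.9$, and could finish by $k+\frac12$ by moving there. So exactly one $U$-job is on $M_{t+1}$. This job is $z$, because the other $U$-jobs finish by time $k$.

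By Claim~\ref{cl:cond}(a), no $V$-job is on $M_t$. The last job on $M_{t-1}$ therefore finishes no earlier than $k+0.15$. It could finish by $k+\frac18$ on $M_t$, contradicting Claim~\ref{cl:cond}(b).
\end{proof}

Now take $\delta^{t-m}$ jobs of each type $t$. Assigning type $t$ to $M_t$ shows that $\OPT\le1$. Consider a NE with makespan at most $m$. At most a $2m/R<1$ fraction of the jobs of type $t$ are on $M_{t+1}$. So $M_t$ spends at least $y=(1-\eta)(1-2m/R)$ time on type $t$.

Let $x_1=0$, and for $t\ge2$ let $x_t$ be the time that $M_t$ spends on type $t-1$. By the claim, the last job of type $t$ on $M_t$ finishes no earlier than $x_t+y$. If $t<m$, then this job starts no earlier than $x_t+y-\delta$, and it could finish by $x_{t+1}+R\delta$ on $M_{t+1}$. Claim~\ref{cl:cond}(b) gives
\[
x_{t+1}\ge x_t+y-(R+1)\delta.
\]
The makespan is thus at least $x_m+y\ge my-m(R+1)\delta$. This exceeds $m-\epsilon$ if we first choose $k$ large, and then choose $\delta$ and $\eta$ small.
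\end{proof}

\section{Conclusions and Directions for Future Work}

Rank-based utilities need not make a scheduling system unstable. With idle time, local non-preemptive policies give every job the incentives it would have without rivals, and the designer does not need to know who the rivals are. On unrelated machines the resulting PoA is within a constant factor of the best that efficiency-based non-preemptive policies achieve even without competition. Priority lists, in contrast, pay for stability with essentially the inefficiency of shortest-first.

Several questions remain open. We did not optimize the constants in Section~\ref{sec:upper}. In particular, we do not know whether a mechanism for identical machines can always have a NE under full competition and have PoA bounded away from $2$ as $m$ grows. Theorem~\ref{thm:lower} does not cover preemptive policies, or policies that read the entire processing-time vector of a job, and such policies might be competition-proof with PoA $o(\log m)$. Finally, it would be interesting to extend offer mechanisms to routing games, in which a player uses several resources in sequence.

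\begin{thebibliography}{99}

\bibitem{AH12}
F.~Abed and C.-C.~Huang.
\newblock Preemptive coordination mechanisms for unrelated machines.
\newblock In {\em Proc.\ 20th European Symposium on Algorithms (ESA)}, pages 12--23, 2012.

\bibitem{AKT08}
I.~Ashlagi, P.~Krysta, and M.~Tennenholtz.
\newblock Social context games.
\newblock In {\em Proc.\ 4th Workshop on Internet and Network Economics (WINE)}, pages 675--683, 2008.

\bibitem{AAFPW97}
J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts.
\newblock On-line routing of virtual circuits with applications to load balancing and machine scheduling.
\newblock {\em Journal of the ACM}, 44(3):486--504, 1997.

\bibitem{AFJMS15}
Y.~Azar, L.~Fleischer, K.~Jain, V.~Mirrokni, and Z.~Svitkina.
\newblock Optimal coordination mechanisms for unrelated machine scheduling.
\newblock {\em Operations Research}, 63(3):489--500, 2015.

\bibitem{ANR95}
Y.~Azar, J.~Naor, and R.~Rom.
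\newblock The competitiveness of on-line assignments.
\newblock {\em Journal of Algorithms}, 18(2):221--237, 1995.

\bibitem{Car13}
I.~Caragiannis.
\newblock Efficient coordination mechanisms for unrelated machine scheduling.
\newblock {\em Algorithmica}, 66:512--540, 2013.

\bibitem{CF19}
I.~Caragiannis and A.~Fanelli.
\newblock An almost ideal coordination mechanism for unrelated machine scheduling.
\newblock {\em Theory of Computing Systems}, 63(1):114--127, 2019.

\bibitem{CKN09}
G.~Christodoulou, E.~Koutsoupias, and A.~Nanavati.
\newblock Coordination mechanisms.
\newblock {\em Theoretical Computer Science}, 410(36):3327--3336, 2009.

\bibitem{DJ81}
E.~Davis and J.~M. Jaffe.
\newblock Algorithms for scheduling tasks on unrelated processors.
\newblock {\em Journal of the ACM}, 28(4):721--736, 1981.

\bibitem{HS09}
M.~Hoefer and A.~Skopalik.
\newblock Stability and convergence in selfish scheduling with altruistic agents.
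\newblock In {\em Proc.\ 5th Workshop on Internet and Network Economics (WINE)}, 2009.

\bibitem{IK77}
O.~H. Ibarra and C.~E. Kim.
\newblock Heuristic algorithms for scheduling independent tasks on nonidentical processors.
\newblock {\em Journal of the ACM}, 24(2):280--289, 1977.

\bibitem{IKPS18}
S.~Im, N.~Kell, D.~Panigrahi, and M.~Shadloo.
\newblock Online load balancing on related machines.
\newblock In {\em Proc.\ 50th ACM Symposium on Theory of Computing (STOC)}, 2018.

\bibitem{ILMS09}
N.~Immorlica, L.~Li, V.~S. Mirrokni, and A.~S. Schulz.
\newblock Coordination mechanisms for selfish scheduling.
\newblock {\em Theoretical Computer Science}, 410(17):1589--1598, 2009.

\bibitem{LT25}
G.~Lavie and T.~Tamir.
\newblock Coordination mechanisms with rank-based utilities.
\newblock arXiv:2502.03113, 2025.

\bibitem{RST21}
V.~Ravindran Vijayalakshmi, M.~Schr\"oder, and T.~Tamir.
\newblock Scheduling games with machine-dependent priority lists.
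\newblock {\em Theoretical Computer Science}, 855:90--103, 2021.

\bibitem{RT23}
S.~Rosner and T.~Tamir.
\newblock Scheduling games with rank-based utilities.
\newblock {\em Games and Economic Behavior}, 140:229--252, 2023.

\bibitem{Mixed26}
The price of anarchy in scheduling games under mixed SPT--LPT coordination mechanisms: Exact and speed-dependent bounds.
\newblock arXiv:2612.13182, 2026.

\end{thebibliography}
\end{document}
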